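\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\meff}{m_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\begin{document}

\title{Diffusion Nets without a Manifold:\\ Worst-Case Encoder Size and Decoder Error for the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion net replaces the training set of a diffusion map by an encoder and a decoder.
We bound both in terms of the first discarded eigenvalue $\theta$, for the Gaussian kernel with any bandwidth $\sigma$ and any $m$ points in $\R^n$.
Errors are averaged over the stationary distribution.
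An affine decoder always recovers the data with mean squared error at most $\sigma^2\theta/(2(1-\theta^2))$ in every direction.
When fewer than $n$ coordinates are retained, no decoder has a better guarantee over all data distributions.
For a fixed embedding dimension, a fixed small mean error and $\theta\le1/4$, the worst-case number of hidden units of the encoder is $\exp(\Theta(\theta\min\{\theta n,\log m\}))$, provided this exponent exceeds a constant multiple of $\log(1/\theta)$.
In high dimension this is $m^{\Theta(\theta)}$.
Two sigmoid layers attain the upper bound.
The lower bound holds at every depth, and also for the number of bits in any data structure.
The upper bounds rest on a sum rule and an information inequality that hold for all data sets.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Diffusion maps~\cite{CL} represent a data set by the leading eigenvectors of a random walk on its points.
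The standard formulas for embedding a new point, and for returning from the embedding to the data space, use the whole training set.
Mishne, Shaham, Cloninger and Cohen~\cite{DN} proposed to replace these formulas by two neural networks, an encoder and a decoder, so that the training set can be discarded.
This is useful only if the networks are much smaller than the data they replace.

The analysis in~\cite{DN} concerns the encoder, and treats a Laplace--Beltrami eigenfunction of a smooth manifold through a band-limited approximation.
The decoder is left open, because the map it represents need not be band-limited.
Later approximation results also assume a manifold~\cite{SCC,CM,LSG}, and their constants depend on geometric quantities that the user does not know.
What the user does know is the spectrum: $d$ coordinates are kept because the next eigenvalue $\theta=\lambda_{d+1}$ is considered small enough.
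We ask what this information alone implies for the two networks.

In this paper we answer the question for the Gaussian kernel, with no assumption on the geometry of the data or on the bandwidth $\sigma$.
Errors are averaged over the stationary distribution of the walk.

The decoder turns out to be the easy half.
On every data set, the ambient coordinates and plane waves are concentrated on the top of the diffusion spectrum, with constants that do not depend on the dimension.
As a result, an affine function of the diffusion map recovers each ambient coordinate with mean squared error at most $\sigma^2\theta/(2(1-\theta^2))$.
If $d$ is less than the ambient dimension, there are Gaussian distributions on which no nonlinear decoder does better.

The encoder can be expensive, and we determine the order of its exponent.
For $m$ points in $\R^n$, fixed $d$, a fixed mean error below $1/6$ and $\theta\le1/4$, the worst-case number of hidden units satisfies
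\begin{equation}
\label{eq:law}
\log(\text{size})\asymp\min\{\theta^2n,\ \theta\log m\},
\end{equation}
as soon as the right-hand side exceeds a constant multiple of $\log(1/\theta)$.
Thus $m^{O(\theta)}$ landmarks can always replace the training set, even when the trace of the walk is proportional to $m$.
On the other hand, there are data sets with a single large nontrivial eigenvalue whose first diffusion coordinate takes $m^{\Omega(\theta)}$ bits to store, by any method.
When $m$ is unrestricted, encoders of size polynomial in $n$ are guaranteed exactly when $\theta=O(\sqrt{\log n/n})$.

Section~\ref{sec:background} fixes notation and reviews related work.
Section~\ref{sec:net} describes the networks and the two inequalities behind them.
The bounds for the decoder and the encoder are stated in Sections~\ref{sec:decoder} and~\ref{sec:encoder}.
Section~\ref{sec:examples} gives extremal examples, and Section~\ref{sec:future} lists open questions.
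The proofs are in the appendices.

\section{Background and Related Work}
\label{sec:background}
\subsection{Diffusion Maps}
Let $k(x,y)=\exp(-\|x-y\|^2/\sigma^2)$ on $\R^n$.
We describe the data by a finite positive measure $\mu$, and set
\begin{equation}
\label{eq:P}
q(x)=\int k(x,y)\,d\mu(y),\qquad Pf(x)=\frac1{q(x)}\int k(x,y)f(y)\,d\mu(y).
\end{equation}
We scale $\mu$ so that $d\pi=q\,d\mu$ is a probability measure.
It is the stationary distribution of $P$.

A \emph{training set} corresponds to $\mu=\sum_{i=1}^mw_i\delta_{x_i}$ with arbitrary weights $w_i>0$.
The normalizations of~\cite{CL} are $w_i\propto(\sum_jk(x_i,x_j))^{-\alpha}$ with $0\le\alpha\le1$, and~\cite{DN} uses $\alpha=1$.
The kernel is not truncated to nearest neighbors, and its diagonal is kept.
We also allow any $\mu$ with a finite second moment and $\int q^{-1}d\mu<\infty$.
This standing assumption covers all compactly supported measures and all Gaussian measures.

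The operator $P$ is self-adjoint and positive definite on $L^2(\pi)$, and its trace is $\int q^{-1}d\mu$.
It has eigenvalues $1=\lambda_0>\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal basis of eigenfunctions $\psi_0=1,\psi_1,\dots$.
For a training set, spectral sums run over $j<m$, and elsewhere we put $\lambda_j=0$ and $\psi_j=0$ for $j\ge m$.
The diffusion map is
\[
\Psi=(\lambda_1\psi_1,\dots,\lambda_d\psi_d)=(P\psi_1,\dots,P\psi_d).
\]
The second expression is defined on all of $\R^n$ and is the Nystr\"om extension.

We write $(X,Y)$ for one stationary step of the walk, so that its law is $k(x,y)\,d\mu(x)\,d\mu(y)$.
Its density with respect to $\pi\otimes\pi$ is
\[
p(x,y)=\frac{k(x,y)}{q(x)q(y)} .
\]

\subsection{Out-of-sample Extension and Pre-image}
Neural approximation of functions on a manifold is studied in~\cite{SCC,CM}, and of graph Laplacian eigenvectors of manifold samples in~\cite{LSG}.
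Without a manifold, the closest guarantees come from kernel approximation.
Leverage score sampling~\cite{AM,MM} uses about $\sum_j\lambda_j/(\lambda_j+\gamma)$ landmarks for an operator norm error $\gamma$.
This is a stronger notion of error than ours, but the number can be proportional to $m$ even when $\lambda_1$ is a small constant (Section~\ref{sec:examples}).
Coresets for kernel density estimates~\cite{PT} have an additive error.
They do not control the ratio in~\eqref{eq:P}, whose denominator can be a fraction $1/m$ of the total mass.

For the pre-image, Bates~\cite{Bates} and Portegies~\cite{Port} bound the number of eigenfunctions that embed a manifold in terms of its geometry.
Affine reconstruction from diffusion coordinates is examined numerically in~\cite{CP}.
The comparison of ambient and intrinsic frequencies on submanifolds goes back to Coifman and Lafon~\cite{GH}.
Theorem~\ref{thm:sum} below is a comparison of this kind for arbitrary data.

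\subsection{Origins of the Methods}
Inequality~\eqref{eq:sum} below is an analogue of the Thomas--Reiche--Kuhn sum rule for Schr\"odinger operators; see~\cite{HS}.
The pair $(X,Y)$ is an entropic optimal transport plan from $\pi$ to itself.
Positive definiteness of the kernel is used for such plans by Feydy et al.~\cite{Feydy}, and~\eqref{eq:sum} is closely related to the behavior of translations in the Sinkhorn geometry of Lavenant et al.~\cite{Lav}.
Testing a spectral gap on coordinate functions is the argument by which expanders fail to embed in Euclidean space~\cite{LLR}.
We also use the easy direction of the higher-order Cheeger inequality~\cite{LOT}, the analysis of importance sampling by Chatterjee and Diaconis~\cite{CD}, and the spectral truncation of random kernel matrices from~\cite{KG}.

\section{Diffusion Net}
\label{sec:net}
\subsection{Problem Setup}
An encoder is a map $o:\R^n\to\R^d$, and its error is $\E\|o(X)-\Psi(X)\|$.
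A decoder is a map from $\R^d$ to $\R^n$, and is judged by how well it recovers $X$ from $\Psi(X)$.
If $\mu$ describes a population, these are errors on new points drawn from $\pi$.
If $\mu$ is a training set, they are weighted averages over its points, and measure what is lost by discarding it.

The size of a feed-forward network is its number of hidden units.
The output layer is linear, the weights are unrestricted real numbers, and the sigmoid is $1/(1+e^{-z})$.

\subsection{Our Approach}
Let $a_j=\E[X\psi_j(X)]\in\R^n$ and $e_\xi(x)=e^{i\ip{\xi}{x}}$.
The first inequality limits how much of the data can be carried by small eigenvalues.

\begin{theorem}
\label{thm:sum}
For every $\mu$, $\sigma$ and $\xi\in\R^n$,
\begin{align}
\sum_{j\ge0}\lambda_j^{-1}|\ip{e_\xi}{\psi_j}_\pi|^2&\le e^{\sigma^2\|\xi\|^2/2}\sum_{j\ge0}\lambda_j|\ip{e_\xi}{\psi_j}_\pi|^2,\label{eq:wave}\\
\sum_{j\ge1}(\lambda_j^{-1}-\lambda_j)\,a_ja_j^T&\preceq\frac{\sigma^2}2I .\label{eq:sum}
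\end{align}
Both are equalities if the support of $\mu$ has nonempty interior.
\end{theorem}

The second inequality bounds the mutual information $I(X;Y)=\E\log p(X,Y)$ of one step.
This quantity governs the number of samples from $\pi$ needed to simulate the step.

\begin{theorem}
\label{thm:info}
For every $\mu$ and $\sigma$,
\[
I(X;Y)\le-\frac12\sum_{j=1}^n\log(1-\lambda_j^2).
\]
For a training set, also $I(X;Y)\le\lambda_1\,\mathrm{Ent}(\pi)\le\lambda_1\log m$, where $\mathrm{Ent}$ is the Shannon entropy.
\end{theorem}

The last bound fails for general reversible walks.
On a lazy expander of bounded degree, $\lambda_1$ stays away from $1$ while $I(X;Y)=\log m-O(1)$.

\subsection{Encoder and Decoder}
To approximate $Pf$, we draw landmarks $y_1,\dots,y_K$ independently from $\pi$ and set
\begin{equation}
\label{eq:enc}
\widehat Pf(x)=\frac{\sum_se^{\ell_s(x)}f(y_s)}{\sum_se^{\ell_s(x)}},\qquad
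\ell_s(x)=\frac{2\ip{x}{y_s}-\|y_s\|^2}{\sigma^2}-\log q(y_s).
\end{equation}
This is one softmax layer with $K$ units.
The encoder is obtained by taking for $f$ a truncation of $(\psi_1,\dots,\psi_d)$.
The decoder is the affine map
\begin{equation}
\label{eq:dec}
D(z)=a_0+\sum_{j=1}^d\frac{z_j}{\lambda_j}\,a_j .
\end{equation}
Once the diffusion map is known, neither network requires any optimization.

\section{Bounding the Pre-image Error}
\label{sec:decoder}
The results of this section are proved in Appendix~\ref{app:decoder}.
For a training set we assume $d<m$.

\begin{theorem}
\label{thm:decoder}
Suppose $\lambda_{d+1}\le\theta<1$. For every unit vector $u\in\R^n$,
\begin{equation}
\label{eq:decbound}
\E\,\ip{u}{X-D(\Psi(X))}^2\le\frac{\sigma^2}2\cdot\frac{\theta}{1-\theta^2}.
\end{equation}
Conversely, for all $d<n$ and $0<\theta<1$ there is a Gaussian $\mu$ with $\lambda_{d+1}=\theta$ for which every measurable decoder has at least this error in each of $n-d$ orthogonal directions.
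\end{theorem}

The theorem supplies a threshold for the outlier test of~\cite{DN}.
With the exact encoder, the squared reconstruction error exceeds $n\sigma^2\theta/(2\delta(1-\theta^2))$ on a set of $\pi$-measure at most $\delta$.

Nonlinear functions of the data in Barron's class~\cite{Barron} can also be read off linearly.

\begin{corollary}
\label{cor:barron}
Suppose $\lambda_{d+1}\le\theta$ with $0<\theta<1$.
Let $f=\int e_\xi\,d\nu(\xi)$ for a finite complex measure $\nu$, and let $C_f=\int\|\xi\|\,d|\nu|$.
Then some affine function of $\Psi$ is within $\sigma C_f/\sqrt{2\log(1/\theta)}$ of $f$ in $L^2(\pi)$.
\end{corollary}

\section{Bounding the Size of the Encoder}
\label{sec:encoder}
Let $\meff=\mu(\R^n)^2/\iint k\,d\mu\,d\mu$.
For a training set, $\meff\le(\sum w_i)^2/\sum w_i^2\le m$.
For $d\ge0$ define
\begin{equation}
\label{eq:exponent}
\Ex_d=\min\Big\{-\frac12\sum_{j=1}^n\log(1-\lambda_{d+j}^2),\ \ \frac{\lambda_{d+1}}{1-\lambda_{d+1}}\log\meff\Big\}.
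\end{equation}
The upper bound is proved in Appendix~\ref{app:upper}.

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ with the following property.
Let $d\ge0$, $r=\min\{d,n\}$, $0<\epsilon<1$, and
\begin{equation}
\label{eq:K}
K=K_\epsilon=\Big\lceil\frac{C(d+1)^2}{\epsilon^4}\Big(\frac{Cr}{\epsilon(1-\lambda_{d+1})}\Big)^{r}\exp\Big(\frac{5\Ex_d}{\epsilon}\Big)\Big\rceil,
\end{equation}
with the convention $0^0=1$.
For every measurable $f$ with values in a Euclidean unit ball,
\[
\E\|\widehat Pf(X)-Pf(X)\|\le\epsilon,
\]
where the expectation is over $X$ and the landmarks.
Moreover, a network with two hidden layers and $O(K^5/\epsilon^2)$ sigmoid units approximates $\widehat Pf$ within $\epsilon$ on all of $\R^n$.
\end{theorem}

\begin{corollary}
\label{cor:upper}
For $d\ge1$ and $0<\epsilon<1$, the diffusion map has an encoder of the form~\eqref{eq:enc} with $K_{\epsilon^2}$ landmarks and error at most $\epsilon\sqrt d$.
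It has an encoder with two hidden layers, $O(K_{\epsilon^2}^5/\epsilon^4)$ sigmoid units and error at most $2\epsilon\sqrt d$.
\end{corollary}

The lower bound is proved in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property.
Let $\theta>0$ and $2\theta\le\lambda\le1-\theta$, and put
\[
N=\min\{\theta n,\log m\},\qquad\Lambda=\log\frac{1+\lambda}{1-\lambda},\qquad L=\exp(c_0\theta N/\Lambda).
\]
Assume $\theta N/\Lambda\ge C_0\log(1/\theta)$, and let $\mathcal F$ be any family of at most $2^L$ real functions on $\R^n$.
Then there are a set of at most $m$ points in $\R^n$ and a bandwidth such that, for every normalization $\alpha\in[0,1]$,
\[
\lambda_1\ge\lambda,\qquad\lambda_2\le\theta,\qquad\E|o(X)-\lambda_1\psi_1(X)|\ge\lambda/3 .
\]
The last inequality holds for both signs of $\psi_1$, for every $o\in\mathcal F$, and for every sigmoid network and every ReLU network $o$ of any depth with at most $L$ hidden units.
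It also holds with $Pf$ in place of $\lambda_1\psi_1$, for a certain function $f$ with values $\pm1$.
\end{theorem}

A scheme that stores $s$ bits about the training set can produce at most $2^s$ encoders.
The theorem therefore applies to every such scheme with $s\le L$, whatever its running time.
Taking $\lambda=7\epsilon$ shows that the factor $1/\epsilon$ in the exponent of~\eqref{eq:K} is necessary when $\theta\le\epsilon\le1/14$ and $N$ is large.

Let $\mathrm{Size}$ be the least $h$ such that every training set of at most $m$ points in $\R^n$, with any weights and bandwidth for which $\lambda_{d+1}\le\theta$, has a sigmoid encoder with at most $h$ hidden units and error at most $\epsilon$.

\begin{corollary}
\label{cor:law}
Fix $d\ge1$ and $0<\epsilon<1/6$. For $0<\theta\le1/4$ and $N=\min\{\theta n,\log m\}$,
\[
\mathrm{Size}\le\exp\big(C_{d,\epsilon}(1+\theta N)\big).
\]
If $\theta N\ge C\log(1/\theta)$, then also $\mathrm{Size}\ge\exp(c\,\theta N)$. Here $c,C>0$ are absolute constants.
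\end{corollary}

\begin{proof}
We have $\Ex_d\le2\theta N$, so the upper bound is Corollary~\ref{cor:upper} with accuracy $\epsilon/(2\sqrt d)$.
The lower bound is Theorem~\ref{thm:lower} with $\lambda=1/2$.
\end{proof}

\section{Examples}
\label{sec:examples}
\subsection{Gaussian Data}
Let $n=1$, $\sigma^2=2$ and $d\mu\propto\exp(-(1/\rho-1)x^2/2)\,dx$, where $0<\rho<1$.
A step from $x$ has law $\mathcal N(\rho x,\rho)$, and $\pi=\mathcal N(0,\rho/(1-\rho^2))$.
The eigenfunctions are Hermite polynomials, with eigenvalues $\rho^j$.
For a product of $n$ copies, $\lambda_1=\dots=\lambda_n=\rho$ and $I(X;Y)=-\frac n2\log(1-\rho^2)$.
So the first bound in Theorem~\ref{thm:info} is attained.

\subsection{Equidistant Points}
For the $m$ vertices of a regular simplex with equal weights, the bandwidth can be chosen so that $P=\theta I+(1-\theta)\mathbf 1\mathbf 1^T/m$.
Then $\lambda_1=\dots=\lambda_{m-1}=\theta$ and $I(X;Y)\ge\theta\log m-\log2$.
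So the second bound in Theorem~\ref{thm:info} is sharp up to an additive constant.
For fixed $\theta$ and $\gamma$, both the trace and $\sum_j\lambda_j/(\lambda_j+\gamma)$ are proportional to $m$.

\section{Conclusions and Future Work}
\label{sec:future}
For the Gaussian kernel, the first discarded eigenvalue gives the exact worst-case error of the decoder in each direction.
At fixed embedding dimension and accuracy, and in the range of Corollary~\ref{cor:law}, it also gives the worst-case logarithmic size of the encoder up to a constant factor.

Several questions remain.
The constants in the two exponents do not match.
The bound~\eqref{eq:K} contains the factor $r^r$, and we do not know whether another architecture achieves size $\mathrm{poly}(d)\,m^{O(\theta)}$.
The bound in terms of $m$ is informative only when $\epsilon$ in~\eqref{eq:K} exceeds a multiple of $\theta$, and better accuracy may be possible for eigenvalues close to $1$.
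Finally, we have not studied the statistical error between a training set and its population, or whether gradient descent finds encoders of this size.

\appendix
\section{Proofs of Theorems~\ref{thm:sum} and~\ref{thm:decoder}}
\label{app:decoder}
In this appendix and the next, we rescale the data so that $\sigma^2=2$.
Let $\Hk$ be the reproducing kernel Hilbert space of $k$, complexified where needed, and let $k_y=k(\cdot,y)$.
We use the following standard facts~\cite{Aron,Wend}.
The elements of $\Hk$ are bounded and real analytic, and
\begin{equation}
\label{eq:norm}
\|h\|_\Hk^2=(2\pi)^{-3n/2}\int|\widehat h(\omega)|^2e^{\|\omega\|^2/2}\,d\omega,\qquad\widehat h(\omega)=\int h(x)e^{-i\ip{\omega}{x}}dx.
\end{equation}
The norm is multiplicative on products of functions of orthogonal groups of variables.
If $g$ is real and $\|g\|_\Hk\le1$, then $k(x,y)-g(x)g(y)$ is a positive semidefinite kernel.

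For $f\in L^2(\pi)$ we have $\int|f|\,d\mu\le\|f\|_\pi(\int q^{-1}d\mu)^{1/2}$.
Hence $Tf=\int f(y)k_y\,d\mu(y)=qPf$ belongs to $\Hk$, and the reproducing property gives
\begin{equation}
\label{eq:adjoint}
\ip{h}{Tf}_\Hk=\ip{h/q}{f}_\pi,\qquad h\in\Hk .
\end{equation}
In particular $q=T1$ has norm one.

\begin{claim}
\label{claim:bessel}
If $Fq\in\Hk$, then $\sum_j\lambda_j^{-1}|\ip{F}{\psi_j}_\pi|^2\le\|Fq\|_\Hk^2$.
Equality holds if the support of $\mu$ has nonempty interior.
\end{claim}

\begin{proof}
By~\eqref{eq:adjoint}, the functions $\lambda_j^{-1/2}T\psi_j$ are orthonormal in $\Hk$, and the coefficients of $Fq$ in this system are $\lambda_j^{-1/2}\ip{F}{\psi_j}_\pi$.
The inequality is Bessel's.
If $h\in\Hk$ is orthogonal to the system, then $h/q=0$ in $L^2(\pi)$, so $h$ vanishes on the support of $\mu$.
When the support has an interior point, analyticity gives $h=0$, and the system is complete.
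\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
We have $\widehat q(\omega)=(2\pi)^{n/2}e^{-\|\omega\|^2/2}\widehat\mu(\omega)$ and
$-\|\omega\|^2+\frac12\|\omega+\xi\|^2=\|\xi\|^2-\frac12\|\omega-\xi\|^2$.
Therefore~\eqref{eq:norm} gives
\begin{align*}
\|e_\xi q\|_\Hk^2&=e^{\|\xi\|^2}(2\pi)^{-n/2}\int|\widehat\mu(\omega)|^2e^{-\|\omega-\xi\|^2/2}d\omega\\
&=e^{\|\xi\|^2}\iint e^{-i\ip{\xi}{x-y}}k(x,y)\,d\mu(x)\,d\mu(y)=e^{\|\xi\|^2}\ip{Pe_\xi}{e_\xi}_\pi .
\end{align*}
Together with Claim~\ref{claim:bessel}, this proves~\eqref{eq:wave} and its equality case.

Next let $F(x)=\ip{u}{x}$ with $\|u\|=1$.
Write $\partial$ and $\partial'$ for the derivatives in direction $u$ with respect to $y$ and $y'$.
Then $Fk_y=(F(y)+\partial)k_y\in\Hk$, and
\begin{align*}
\ip{Fk_y}{Fk_{y'}}_\Hk&=(F(y)+\partial)(F(y')+\partial')k(y,y')\\
&=(F(y)+\partial)\big[F(y)k(y,y')\big]=\big(1+F(y)F(y')\big)k(y,y').
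\end{align*}
In particular $\|Fk_y\|_\Hk$ is $\mu$-integrable.
Integrating in $y$ and $y'$ gives $\|Fq\|_\Hk^2=1+\ip{PF}{F}_\pi$.
Since $\ip{F}{\psi_j}_\pi=\ip{u}{a_j}$, Claim~\ref{claim:bessel} yields
\[
\sum_j\lambda_j^{-1}\ip{u}{a_j}^2\le1+\sum_j\lambda_j\ip{u}{a_j}^2,
\]
with the same equality case. This is~\eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decoder}]
Put $\tau=\theta/(1-\theta^2)$, so that $\tau(\lambda_j^{-1}-\lambda_j)\ge1$ for $j>d$.
The left-hand side of~\eqref{eq:decbound} equals $\sum_{j>d}\ip{u}{a_j}^2$, which is at most $\tau$ by~\eqref{eq:sum}.

For the converse, take a product of the Gaussian measures of Section~\ref{sec:examples}.
Use a parameter $\rho\in(\theta,\sqrt\theta)$ in the first $d$ coordinates, and the parameter $\theta$ in the others.
The eigenvalues are products of powers of $\rho$ and $\theta$.
Hence $\lambda_1=\dots=\lambda_d=\rho$, $\lambda_{d+1}=\theta$, and $\Psi$ depends only on the first $d$ coordinates.
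Each remaining coordinate is independent of $\Psi(X)$ and has variance $\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barron}]
Let $\Pi$ be the projection onto the span of $\psi_0,\dots,\psi_d$.
By~\eqref{eq:wave}, $\sum_j(\lambda_j^{-1}-\lambda_j)|\ip{e_\xi}{\psi_j}_\pi|^2\le e^{\|\xi\|^2}-1$. Hence
\[
\|e_\xi-\Pi e_\xi\|_\pi^2\le\min\{1,\tau(e^{\|\xi\|^2}-1)\}\le\frac{\|\xi\|^2}{\log(1+1/\tau)}\le\frac{\|\xi\|^2}{\log(1/\theta)} .
\]
The second inequality uses the convexity of $s\mapsto\tau(e^s-1)$ on $[0,\log(1+1/\tau)]$.
Minkowski's integral inequality completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:info} and~\ref{thm:upper}}
\label{app:upper}
Translate the data so that $a_0=0$, and put $\theta=\lambda_{d+1}$.
Let $U$ be the span of $a_1,\dots,a_d$, and let $V=U^\perp$.
Then $\dim U\le r$, and the kernel factors as $k(x,y)=k(x_U,y_U)k(x_V,y_V)$.
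Every linear function of $x_V$ is orthogonal in $L^2(\pi)$ to $\psi_0,\dots,\psi_d$.
We treat the two subspaces separately.

\begin{claim}
\label{claim:score}
There is a positive function $g$ on $V$, of norm one in the space $\Hk$ of $V$, such that
\[
S=\log\frac{k(X_V,Y_V)}{g(X_V)g(Y_V)}
\]
satisfies $\E S\le\Ex_d$, and $\Pr(S>1+\Ex_d/\beta)\le\beta$ for every $\beta>0$.
\end{claim}

\begin{proof}
By~\eqref{eq:norm}, in one variable and for $0<a\le1$,
\begin{equation}
\label{eq:gauss}
\|e^{-av^2/2}\|_\Hk^2=(a(2-a))^{-1/2}.
\end{equation}
Choose orthonormal coordinates $v_i$ on $V$ in which the covariance of $X_V$ is diagonal, with entries $s_1\ge s_2\ge\dots$.
For $\rho_i\in[0,1)$, the function
\[
g(v)=\prod_i(1-\rho_i^2)^{1/4}e^{-(1-\rho_i)v_i^2/2}
\]
has norm one, and
\begin{equation}
\label{eq:ES}
\E S=\E\ip{X_V}{Y_V}-\sum_i\rho_is_i-\frac12\sum_i\log(1-\rho_i^2).
\end{equation}

First take $\rho_i=\lambda_{d+i}$.
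The functions $\phi_i=v_i/\sqrt{s_i}$ with $s_i>0$ are orthonormal and orthogonal to $\psi_0,\dots,\psi_d$.
By Ky Fan's maximum principle, $\sum_{i\le l}\ip{P\phi_i}{\phi_i}_\pi\le\sum_{i\le l}\lambda_{d+i}$ for each $l$.
Summation by parts gives
\begin{equation}
\label{eq:kyfan}
\E\ip{X_V}{Y_V}=\sum_is_i\ip{P\phi_i}{\phi_i}_\pi\le\sum_is_i\lambda_{d+i}.
\end{equation}
So $\E S$ is at most the first entry of~\eqref{eq:exponent}.

Now take $\rho_i=0$, so that $S=\ip{X_V}{Y_V}$, and let $\Delta=\frac12\E\|X-Y\|^2$.
By~\eqref{eq:kyfan},
\[
\E S\le\theta\,\E\|X_V\|^2=\theta\big(\E S+\tfrac12\E\|X_V-Y_V\|^2\big),
\]
and therefore
\begin{equation}
\label{eq:step}
\E S\le\frac\theta{1-\theta}\,\Delta .
\end{equation}
By Jensen's inequality, $\Delta=\E\log(1/k(X,Y))\le\log\E[1/k(X,Y)]=\log\meff$.
So $\E S$ is at most the second entry of~\eqref{eq:exponent}.
We keep the better of the two choices.

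The kernel $k(x_U,y_U)\,[k(x_V,y_V)-g(x_V)g(y_V)]$ is bounded, continuous and positive semidefinite, by the Schur product theorem. Hence
\[
\E e^{-S}=\iint k(x_U,y_U)g(x_V)g(y_V)\,d\mu\,d\mu\le\iint k\,d\mu\,d\mu=1 .
\]
It follows that the nonnegative variable $e^{-S}-1+S$ has mean at most $\Ex_d$.
This variable is larger than $S-1$, so Markov's inequality gives the tail bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Take $d=0$, so that $V=\R^n$.
For both choices of $g$ above,~\eqref{eq:adjoint} gives $\E[g(X)/q(X)]=\ip{g}{q}_\Hk\le1$.
By Jensen's inequality,
\[
I(X;Y)=\E S+2\,\E\log\frac{g(X)}{q(X)}\le\E S .
\]
The first choice proves the first bound.
For a training set, $q(x_i)\ge w_i$, so $\pi(\{x_i\})\le q(x_i)^2$.
Thus $I(X;Y)+\Delta=-2\,\E\log q(X)\le\mathrm{Ent}(\pi)$.
With~\eqref{eq:step} this gives $(1-\theta)I(X;Y)\le\theta(\mathrm{Ent}(\pi)-I(X;Y))$, which is the second bound.
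\end{proof}

\begin{claim}
\label{claim:cubes}
For $0<\delta<1$ there is a function $h\ge0$ on $U$, of norm at most one, such that
\[
\Pr\big(h(X_U)<A^{-1/2}\big)\le\delta,\qquad\text{where }A=(d+1)^2\Big(\frac{3r}{\delta(1-\theta)}\Big)^r .
\]
\end{claim}

\begin{proof}
If $U=\{0\}$, take $h=1$. Otherwise let $\ell=2r/(\delta(1-\theta))\ge1$.
Since $2(1-\lambda)\le\lambda^{-1}-\lambda$, inequality~\eqref{eq:sum} gives, for each unit vector $u$,
\[
\E\ip{u}{X-Y}^2=2\sum_j(1-\lambda_j)\ip{u}{a_j}^2\le1 .
\]
A randomly shifted grid of cubes of side $\ell$ in $U$ therefore separates $X_U$ from $Y_U$ with probability at most $r/\ell$.
Fix a shift with this property.

Call a cube $Q$ of positive probability \emph{good} if $\Pr(Y_U\notin Q\mid X_U\in Q)<(1-\theta)/2$.
Let $F$ be a nonzero linear combination of the indicators of the events $x_U\in Q$, for good $Q$. Then
\begin{align*}
\ip{F-PF}{F}_\pi&=\tfrac12\E(F(X)-F(Y))^2\\
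&\le2\,\E\big[F(X)^2;\ X_U,Y_U\text{ are separated}\big]<(1-\theta)\|F\|_\pi^2 .
\end{align*}
By the min-max principle, $d+2$ good cubes would force $\lambda_{d+1}>\theta$.
So there are at most $d+1$ of them.
The remaining cubes have total probability at most $2r/(\ell(1-\theta))=\delta$.

Let $z_Q$ be the center of $Q$, and set
\[
h(u)=\frac1{(d+1)\ell^{r/2}}\sum_{Q\text{ good}}\exp\Big(-\frac{\|u-z_Q\|^2}{2\ell^2}\Big).
\]
By~\eqref{eq:gauss} each exponential has norm at most $\ell^{r/2}$, so $\|h\|_\Hk\le1$.
On a good cube, $h^{-2}\le(d+1)^2\ell^re^{r/4}\le A$.
\end{proof}

\begin{claim}
\label{claim:tail}
Let $0<\delta,\beta<1$ and $R=A\delta^{-2}\exp(1+\Ex_d/\beta)$. Then $\Pr(p(X,Y)>R)\le\beta+4\delta$.
\end{claim}

\begin{proof}
The function $G(x)=h(x_U)g(x_V)$ has norm at most one, so $\E[G(X)/q(X)]=\ip{G}{q}_\Hk\le1$.
Hence $q(X)\ge\delta G(X)$ with probability at least $1-\delta$.
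By Claim~\ref{claim:cubes}, $q(X)\ge\delta A^{-1/2}g(X_V)$ with probability at least $1-2\delta$, and the same holds for $Y$.
On the intersection of these two events, $p(X,Y)\le A\delta^{-2}e^S$, because $k(X_U,Y_U)\le1$.
It remains to apply Claim~\ref{claim:score}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $x$ and write $Z_f=K^{-1}\sum_sp(x,y_s)f(y_s)$.
Then $\E Z_f=Pf(x)$ and $\widehat Pf(x)=Z_f/Z_1$.
Since $\|\widehat Pf\|\le1$,
\[
\|\widehat Pf(x)-Pf(x)\|\le\|Z_f-\E Z_f\|+|Z_1-1| .
\]
Split each summand according to whether $p(x,y_s)\le R$.
The bounded part has second moment at most $R\int p(x,y)\,d\pi(y)=R$.
The other part has mean norm at most $t(x)=\int p(x,y)1_{\{p(x,y)>R\}}\,d\pi(y)$.
So each term on the right has mean at most $\sqrt{R/K}+2t(x)$.
Integrating over $x$ and using Claim~\ref{claim:tail},
\[
\E\|\widehat Pf(X)-Pf(X)\|\le2\sqrt{R/K}+4\beta+16\delta .
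\]
Take $\beta=\epsilon/5$ and $\delta=\epsilon/160$.
For large $C$ we have $K\ge400R/\epsilon^2$, and the error is at most $\epsilon$.

We turn to the sigmoid network.
A continuous monotone function on $\R$ whose range has length $v$ can be approximated uniformly within $\eta$ by a constant and $O(v/\eta)$ sigmoids.
To see this, approximate it by a staircase with steps of height at most $\eta/2$, and replace each step by a sufficiently steep sigmoid.

The coefficient of $f(y_s)$ in~\eqref{eq:enc} is $\varphi(\sum_{s'\ne s}e^{\ell_{s'}-\ell_s})$, where $\varphi(z)=1/(1+\max\{z,0\})$ is monotone and $1$-Lipschitz.
Let $\eta=\epsilon/(3K)$.
Capping each exponential at $1/\eta$ changes the coefficient by at most $\eta$.
Each capped exponential is a monotone function of an affine function of $x$.
The first hidden layer approximates each of them within $\eta/K$, using $O(K^3/\eta^2)$ units in total.
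The second layer approximates the $K$ copies of $\varphi$ within $\eta$, using $O(K/\eta)$ units.
Each coefficient then has error at most $3\eta$, and the output has error at most $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Let $\psi=(\psi_1,\dots,\psi_d)$, and let $f$ be its radial truncation to the ball of radius $b=\sqrt d/(2\epsilon)$.
Then $\E\|\psi(X)-f(X)\|\le\E\|\psi(X)\|^2/(4b)\le\epsilon\sqrt d/2$.
Since $P$ is a contraction on $L^1(\pi)$, the same bound holds for $\Psi-Pf$.
Apply Theorem~\ref{thm:upper} to $f/b$ with accuracy $\epsilon^2$, and fix landmarks whose error is at most the mean.
Each of the two approximations in that theorem adds at most $b\epsilon^2=\epsilon\sqrt d/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
The data will be concatenations of $B$ words, all taken from the same one of two random codes.
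A step of the walk rarely preserves any given word, which keeps $\lambda_2$ small.
It is much more likely to preserve at least one word, which makes the choice of code a slow variable.
Recognizing the code, however, requires remembering its words.

We use two results from the literature.

\begin{theorem}[McDiarmid~\cite{McD}]
\label{thm:mcd}
Let $\Phi$ be a function of $s$ independent variables that changes by at most $a$ when one variable is changed.
Then $\Pr(|\Phi-\E\Phi|>z)\le2\exp(-2z^2/(sa^2))$.
\end{theorem}

\begin{theorem}[\cite{KM} for sigmoid units, \cite{GJ} for ReLU units]
\label{thm:vc}
The signs of the functions computed by a fixed feed-forward architecture with $W$ parameters form a class of VC dimension $O(W^4)$.
By Sauer's lemma, they induce at most $\exp(O(W^4\log s))$ sign patterns on any $s\ge2$ points.
\end{theorem}

The assumptions give $\theta\le1/3$ and $4\theta\le\Lambda\le\log(2/\theta)$. Set
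\begin{gather*}
c=\frac\theta{100},\qquad B=\Big\lceil\frac{8\Lambda}c\Big\rceil,\qquad b=\Big\lfloor\frac N{\theta B}\Big\rfloor,\qquad t=cb,\\
M=\Big\lceil\frac{(1+c)^b}c\Big\rceil,\qquad\zeta=\frac{(1+c)^b}M\in\Big[\frac c2,c\Big],\qquad\eta=e^{-t/10},\qquad\gamma=B\eta .
\end{gather*}
Then $t\ge c_1\theta N/\Lambda\ge c_1C_0\log(1/\theta)$ for an absolute constant $c_1>0$, and $B=O(\theta^{-2})$.
By taking $C_0$ large, we may assume that $e^t$ exceeds any fixed multiple of any fixed power of $t/\theta$.
We use this repeatedly. In particular, $\gamma/\theta^2$ is as small as we wish.
Note that $Bb\le n$, that $M\ge e^{0.99t}$, and that
\[
2M^B\le(4e^t/c)^B\le e^{2tB}\le e^{N/50}\le m .
\]

Choose $\sigma$ with $e^{-4/\sigma^2}=(1-c)/(1+c)$.
On $\{\pm1\}^b$ the Gaussian kernel is then proportional to
\[
\kappa(z,z')=\prod_{i=1}^b(1+cz_iz_i')=\sum_{J\subseteq\{1,\dots,b\}}c^{|J|}\chi_J(z)\chi_J(z'),\qquad\chi_J(z)=\prod_{i\in J}z_i .
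\]
Draw $2M$ independent uniform words from $\{\pm1\}^b$.
Let $C_+$ consist of the first $M$ and $C_-$ of the others.
Let $G$ be the $2M\times2M$ matrix with entries $\kappa(z,z')/M$.
Write $G_{ij}$, for $i,j\in\{+,-\}$, for its four blocks, and put $\nu_{ij}=1+\zeta1_{\{i=j\}}$.

\begin{claim}
\label{claim:code}
With probability at least $3/4$, the words are distinct, every row sum of $G_{ij}$ is within $\eta$ of $\nu_{ij}$, and $\|G-\mathbf 1\mathbf 1^T/M\|\le4c$.
\end{claim}

\begin{proof}
A repeated word has probability at most $2M^22^{-b}\le2e^{4t}2^{-300t}$.

Given $z$, the entries $\kappa(z,z')$ for the other words $z'$ are independent, with mean $1$ and fourth moment $(1+6c^2+c^4)^b\le e^{t/40}$.
The diagonal entries of $G$ equal $\zeta$.
Each row sum of $G_{ij}$ thus has mean within $1/M$ of $\nu_{ij}$, and fourth central moment $O(e^{t/40}/M^2)$.
The probability that one of the $4M$ row sums deviates by more than $\eta$ is $O(e^{t/40}/(M\eta^4))=O(e^{-t/2})$.

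Write $G-\mathbf 1\mathbf 1^T/M=G^{\rm low}+G^{\rm high}$, where the two parts contain the terms with $1\le|J|\le t/10$ and with $|J|>t/10$.
Let $\phi(z)=(c^{|J|/2}\chi_J(z))_{1\le|J|\le t/10}$. Then
\[
\|\phi(z)\|^2\le10^{t/10}(1+c/10)^b\le e^{t/3}.
\]
The matrix $G^{\rm low}$ has the same norm as $M^{-1}\sum_z\phi(z)\phi(z)^T$, where the sum is over the $2M$ words.
The mean of the latter matrix is diagonal with norm at most $2c$.
Its expected squared Frobenius distance from its mean is at most $2e^{2t/3}/M\le2e^{-0.32t}$.

The diagonal entries of $G^{\rm high}$ lie in $[0,\zeta]$.
Its off-diagonal part has expected squared Frobenius norm at most
\[
4\sum_{|J|>t/10}c^{2|J|}\le4\cdot30^{-t/10}(1+30c^2)^b\le4e^{-0.24t},
\]
since $30c\le0.1$.
By Markov's inequality, both Frobenius norms are at most $\eta$ with probability $1-O(e^{-0.04t})$.
In that case $\|G^{\rm low}+G^{\rm high}\|\le2c+\zeta+2\eta\le4c$.
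\end{proof}

The data set is $C_+^B\cup C_-^B\subset\{\pm1\}^{Bb}$, padded with zeros to lie in $\R^n$.
Let $f=\pm1$ on $C_\pm^B$, and put
\[
Z=(1+\zeta)^B+1,\qquad\lambda_*=\frac{(1+\zeta)^B-1}Z .
\]
Since $B\log(1+\zeta)\ge Bc/4\ge2\Lambda$, we have
\begin{equation}
\label{eq:margin}
\lambda_*\ge\tanh\Lambda=\frac{2\lambda}{1+\lambda^2}\ge\lambda+\lambda(1-\lambda)\ge\lambda+\frac\theta2 .
\end{equation}

\begin{claim}
\label{claim:spectrum}
On the event of Claim~\ref{claim:code}, the following holds for every $\alpha\in[0,1]$.
The measure $\pi$ is uniform up to factors $1+O(\gamma)$.
We have $\lambda_1\ge\lambda$ and $\lambda_2\le\theta$.
For a suitable sign of $\psi_1$, both $Pf$ and $\lambda_1\psi_1$ are within $O(\gamma/\theta)$ of $\lambda_*f$ in $L^2(\pi)$.
\end{claim}

\begin{proof}
The kernel matrix of the data is proportional to the matrix $\mathbf K$ with blocks $G_{ij}^{\otimes B}$.
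Row sums multiply under tensor products, so those of $G_{ij}^{\otimes B}$ equal $\nu_{ij}^B(1+O(\gamma))$.
All degrees therefore equal $Z(1+O(\gamma))$.
Up to a common factor, which does not affect $P$, the weights are $w_x=1+O(\gamma)$, and then $(\mathbf Kw)_x=Z(1+O(\gamma))$.
This gives the statement about $\pi$, and shows that at every data point
\begin{equation}
\label{eq:approxev}
Pf=\lambda_*f+O(\gamma).
\end{equation}

Let $u=\mathbf 1/\sqrt M\in\R^M$ and $Q=I-uu^T$.
Put $G'_{ij}=\nu_{ij}uu^T+QG_{ij}Q$.
The row sum estimates for $G_{ij}$ and for $G_{ij}^T=G_{ji}$ give $\|G_{ij}-G'_{ij}\|\le2\eta$.
Claim~\ref{claim:code} also gives $\|QG_{ij}Q\|\le4c<1$.
The matrix $G'_{ij}$ is block diagonal with respect to $u$ and $u^\perp$, so
\[
\big\|(G'_{ij})^{\otimes B}-\nu_{ij}^B(uu^T)^{\otimes B}\big\|\le4c\,\nu_{ij}^{B-1}\le4cZ .
\]
Moreover, $\|G_{ij}^{\otimes B}-(G'_{ij})^{\otimes B}\|\le(\nu_{ij}+2\eta)^B-\nu_{ij}^B=O(\gamma Z)$.
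Hence $\mathbf K$ is within $(8c+O(\gamma))Z$ of a matrix of rank two.
The matrix $P$ is similar to $E\mathbf KE$, where $E$ is diagonal with $E_{xx}^2=w_x/(\mathbf Kw)_x=(1+O(\gamma))/Z$.
Its third largest eigenvalue therefore satisfies $\lambda_2\le8c+O(\gamma)\le\theta$.

Expand $f=\sum_jf_j\psi_j$, so that $\sum_jf_j^2=1$.
The two classes have equal size, so $f_0=O(\gamma)$.
By~\eqref{eq:approxev}, $\sum_j(\lambda_j-\lambda_*)^2f_j^2=O(\gamma^2)$.
For $j\ge2$ we have $\lambda_*-\lambda_j\ge\theta$.
It follows that $\|f-\psi_1\|_\pi=O(\gamma/\theta)$ for a suitable sign, and that $\lambda_1=\lambda_*+O(\gamma)$.
By~\eqref{eq:margin}, $\lambda_1\ge\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $c_0=c_1/100$, so that $L\le e^{t/100}$.
Let $\mathcal G$ be the set of functions $\operatorname{sign}(o)$ on $\{\pm1\}^{Bb}$, with $\operatorname{sign}(0)=1$, where $o$ is in $\mathcal F$ or is a network as in the theorem.
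On this cube, every such network is an instance of the fully connected acyclic architecture with $\lfloor L\rfloor$ hidden units.
That architecture has at most $(L+1)(L+Bb+1)$ parameters, and $Bb=Bt/c\le e^{t/100}$.
By Theorem~\ref{thm:vc}, $\log|\mathcal G|=O(e^{9t/100})$.
The set $\mathcal G$ does not depend on the random words.

For $g\in\mathcal G$, let $\Phi_g$ be the average of $gf$ over the $2M^B$ concatenations, counted with multiplicity.
Exchanging the two codes shows that $\E\Phi_g=0$.
A given word occurs in at most a fraction $B/M$ of the concatenations of its class, so changing it changes $\Phi_g$ by at most $B/M$.
By Theorem~\ref{thm:mcd},
\[
\Pr\big(|\Phi_g|>1/50\big)\le2\exp\Big(-\frac M{2500B^2}\Big)\le2\exp(-e^{t/2}).
\]
By the union bound, we can fix words that satisfy Claim~\ref{claim:code} and have $|\Phi_g|\le1/50$ for all $g\in\mathcal G$.

The sign of each $o$ under consideration now differs from $f$ on at least $49\%$ of the data, and from $-f$ on at least $49\%$.
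Where it differs from $\pm f$, we have $|o\mp\lambda_*f|\ge\lambda_*$.
By Claim~\ref{claim:spectrum}, the distance in $L^1(\pi)$ from $o$ to each of $\lambda_1\psi_1$, $-\lambda_1\psi_1$ and $Pf$ is at least
\[
0.49\,\lambda_*(1-O(\gamma))-O(\gamma/\theta)\ge\lambda/3 .
\]
The same claim gives $\lambda_1\ge\lambda$ and $\lambda_2\le\theta$.
\end{proof}

\end{document}
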